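# Specialization of Local Median Models in Switching Systems with Separated Sources and Strongly Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching system can be identified from unlabeled data by giving each observation to a model which already predicts it well, and then retraining that model. The hope is that every model will specialize in one sub-system, or source. A nonparametric model, however, can follow one source in part of the input space and another source elsewhere. We relate the survival of such patchworks to the curvature of the input density.

Our models are kernel-weighted medians with a small fixed bandwidth. We assume continuous and uniformly separated sources, small bounded noise, i.i.d. switching and a compact convex input region. Under these assumptions we prove the following.

(a) For two sources and i.i.d. inputs with a strongly log-concave density, serial data allocation almost surely makes only finitely many errors.

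(b) A modified scheme, with randomized and balanced training weights, does the same for any unknown number of sources, and it opens exactly one model per source. Here the inputs need only be uniformly mixing, with a strongly log-concave limit density.

(c) If a smooth positive density is not log-concave, the scheme in (a), with a short kernel range, fails with positive probability on some convex subregion and for some switching probabilities.

A Gaussian factor in the training weights extends (a) and (b) to every smooth positive density.

## 1 Introduction

Let a stream of observations be produced by

$$y(t)=f_{z(t)}(x(t))+e(t).\tag{1}$$

Here the regressor $x(t)\in\mathbb R^n$ collects inputs and possibly past outputs, $e(t)$ is noise, and the hidden variable $z(t)\in\{1,\dots,K\}$ selects the active *source* $f_k$. If $z(t)$ were observed, each source could be learned separately. Since it is not, the data must be allocated to models while these models are being trained.

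Petridis and Kehagias [1] studied a serial scheme, in which a datum goes to the first model that predicts it within a threshold. They proved that, with two sources, each model specializes in one source. Their hypothesis is that the acceptance probabilities of a model depend on a single number, its surplus of data from one source over the other, and tend to 0 or 1 as the surplus grows. They connected this hypothesis to PAC learnability and proposed relating it to capacity concepts; see also [2].

The motivation in [1] is the use of universal approximators, and for such models the hypothesis is a serious one. A surplus in one part of the input space need not affect predictions in another. A model may follow $f_1$ on a region $A$ and $f_2$ outside it, while a second model does the opposite. This pair of *patchworks* predicts the data as well as the true pair does. It is therefore unclear why allocation by predictive performance should produce one model per source.

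In this paper we answer this question for local median models and separated sources. The surplus becomes a function on the input space, and the patches are bounded by its zero set, which we call the *wall*. Training moves the wall. We prove that a strongly log-concave input density removes every wall in finite time, with probability one. For two sources and i.i.d. inputs this holds for the allocation rule of [1] (Theorem 1). For any number of sources and for mixing inputs it holds for a modified scheme (Theorem 2). Conversely, a failure of log-concavity can hold a wall in place forever, for a suitable convex operating region and suitable switching probabilities (Theorem 3). No assumption is made about acceptance probabilities.

Global guarantees for unlabeled data are available for linear sources with Gaussian inputs [3, 4], and guarantees for general nonlinear sources are available when the labels are observed [5]. We know of no earlier almost sure specialization theorem for nonparametric models trained on the data they select.

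Several ideas from other areas enter the proof.

- The mean motion of the wall is a version, with memory, of threshold dynamics [6]. Our Lyapunov function is analogous to the one in [7].
- The absence of stable patterns recalls the theorem of Casten, Holland and Matano for convex domains [8, 9].
- The repulsion of nested walls recalls Frankel's theorem in positive curvature [10].
- Escape from unstable states through fluctuations of order $\sqrt t$ is the mechanism of Pemantle's theorem [11].

The last theorem concerns smooth dynamics in finite dimension. Our state is a function, the update is discontinuous, and the equilibria may form continua. We therefore compare many slightly perturbed copies of the process, using a change of measure of the kind found in [12].

## 2 Data Allocation with Local Median Models

The regressors lie in a convex body $\Omega\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. Fix a threshold $\varepsilon>0$, a range $r>0$ and a bandwidth $h>0$.

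We use a Gaussian kernel, cut off so that it remains positive definite. Let

$$\psi(v)=\Big(1-(4|v|/r-1)_+^2\Big)_+^2 .$$

This function is $C^1$ and log-concave. It equals 1 for $|v|\le r/4$ and is positive exactly for $|v|<r/2$. With $G\sim N(0,\tfrac14h^2 I_n)$, put

$$q(v)=\mathbb E\big[\psi(G+\tfrac v2)\,\psi(G-\tfrac v2)\big],\qquad \kappa(x,x')=e^{-|x-x'|^2/2h^2}\,q(x-x').\tag{2}$$

Then $0\le\kappa\le1$, and $\kappa(x,x')>0$ exactly when $|x-x'|<r$.

A model is trained on a pool of data $(x(s),y(s))$ with weights $\omega_s>0$. Its prediction $\hat f(x)$ is the lower median of the values $y(s)$, weighted by $\omega_s\kappa(x,x(s))$. If all these weights vanish, the model is *silent* at $x$. A model *accepts* $(x,y)$ if it is silent at $x$ or if $|y-\hat f(x)|\le\varepsilon$.

Fix a continuous function $w>0$ on $\Omega$; the basic choice is $w\equiv1$. The allocation rule of [1] now reads as follows.

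**Serial Scheme**

1. Start with one model, whose pool is empty.
2. For $t=1,2,\dots$:
   - (a) Offer $(x(t),y(t))$ to the models in their order of creation. The first model to accept it adds it to its pool.
   - (b) If no model accepts it, open a new model with this datum as its pool.
   - (c) Retrain the receiving model on its whole pool, with $\omega_s=w(x(s))$.

We say that a scheme *specializes* if it opens finitely many models and there are distinct models $j(1),\dots,j(K)$ such that, for all sufficiently large $t$,

- the datum at time $t$ goes to model $j(z(t))$, and
- $\sup_\Omega|\hat f_{j(k)}-f_k|\le\varepsilon/2$ for every $k$.

This is stronger than the notion used in [1], where only the proportion of misallocated data tends to zero.

## 3 Convergence Analysis

We state and discuss the results first. All proofs are in Section 5. Let $\mathcal F_t$ be generated by $x(s)$, $z(s)$ and any randomization of the scheme, for $s\le t$. We use the following conditions.

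**B1** The variable $z(t)$ is independent of $(\mathcal F_{t-1},x(t))$, and $\Pr(z(t)=k)=\pi_k>0$.

**B2** There is a probability law $\nu$, with density $\rho$ and support $\Omega$, such that almost surely
$$\|\mathrm{Law}(x(t+j)\mid\mathcal F_t)-\nu\|_{TV}\le\varphi_j\qquad(t\ge0,\ j\ge1),$$
where the $\varphi_j$ are constants with $\sum_j\varphi_j<\infty$.

**B3** The sources are continuous and $|e(t)|\le\varepsilon/4$. On $\Omega$ we have $|f_j-f_k|\ge3\varepsilon$ for $j\ne k$, and $|f_k(x)-f_k(x')|\le\varepsilon/4$ whenever $|x-x'|\le r$.

**C** For some $c>0$, the function $\log(w\rho)(x)+c|x|^2/2$ is concave on the interior of $\Omega$.

The last requirement of B3 holds for any continuous sources once $r$ is small. For $w\equiv1$, condition C says that $\rho$ is strongly log-concave.

**3.1. Two Sources.** We begin with the serial scheme as given in Section 2.

**Theorem 1** *Let $K=2$ and let the pairs $(x(t),z(t))$ be i.i.d. If conditions B1, B2, B3, C hold, then there is $h_0>0$, depending only on $\Omega,\rho,w,r,\pi_1$, such that for every $h\le h_0$ the serial scheme specializes with probability one.*

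At first, model 1 accepts whatever arrives in the regions where it is silent, so it can acquire a patchwork with many pieces. Theorem 1 says that every such patchwork heals, although no datum is ever removed from a pool. Additional models may be opened during the transient, but eventually exactly two models receive data.

**3.2. Many Sources.** For general $K$ and dependent regressors we make three changes. Partition $\Omega$ into finitely many Borel *cells* of diameter at most $r/4$, each with nonempty interior. The **balanced scheme** differs from the serial scheme as follows.

1. Models are retrained, on their whole pools, only at the times $1,2,4,8,\dots$. These times end the *epochs*. A new model is silent until it is first trained.

2. The weights are
$$\omega_s=\chi(s)\,w(x(s))\,n_s/n_s'.$$
Here $n_s$ counts all observations in the epoch of $s$ whose regressor lies in the cell of $x(s)$. The number $n'_s\ge1$ counts those among them whose output is within $\varepsilon$ of $y(s)$. The $\chi(s)$ are i.i.d., uniform on $\{\frac12,\frac32\}$ and independent of the data.

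3. A datum rejected by every model opens a new model only if all existing models are *seamless*; otherwise it is discarded. A model is seamless if it is nowhere silent and $|\hat f(x)-\hat f(x')|\le3\varepsilon/2$ whenever $|x-x'|\le r$.

The ratio $n_s/n'_s$ estimates $1/\pi_{z(s)}$. The scheme is told neither $K$ nor the $\pi_k$.

**Theorem 2** *Let $K$ be arbitrary. If conditions B1, B2, B3, C hold, then there is $h_0>0$, depending only on $\Omega,\rho,w,r$, such that for every $h\le h_0$, with probability one, the balanced scheme opens exactly $K$ models and specializes.*

Thus the number of sources is discovered as well. Output feedback is allowed. For a simple example, take
$$y(t)=\tfrac12y(t-1)+u(t)+z(t),\qquad y(0)\in[2,2K+2],$$
with independent $u(t)$ uniform on $[0,1]$ and $z(t)$ uniform on $\{1,\dots,K\}$. The regressor $(y(t-1),u(t))$ satisfies B2 with geometric $\varphi_j$. Its limit law is log-concave, since $u(t)+z(t)$ is uniform on an interval. Hence C holds with $w(x)=e^{-|x|^2}$.

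## 4 Learnability and the Shape of the Input Law

Condition C does not mention the complexity of the sources or of the models. The next theorem shows that, apart from a borderline case, it is the exact requirement for specialization on all convex operating regions.

**Theorem 3** *Let $\rho$ be positive and $C^2$ on $\Omega$. Consider the serial scheme with $w\equiv1$ and two sources satisfying B1 and B3. Let the pairs $(x(t),z(t))$ be i.i.d., with $x(t)$ drawn from $\rho$ conditioned on a convex body $\Omega'\subset\Omega$.*

*(i) Suppose that the Hessian of $\log\rho$ is negative definite throughout $\Omega$. Then for every $r$ there is $h_0>0$ such that the scheme specializes almost surely for all $h\le h_0$, all $\Omega'$ and all $\pi_1\in[\frac14,\frac34]$.*

*(ii) Suppose that $\log\rho$ is not concave. Then for every sufficiently small $r$, and every $h$ sufficiently small given $r$, there are $\Omega'$ and $\pi_1\in[\frac14,\frac34]$ such that, with positive probability, model 1 receives a positive asymptotic fraction of the data of each source. If $n=1$, one can take $\Omega'=\Omega$.*

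The proof of (ii) applies, for instance, to $\Omega=[-1,1]$, $\rho\propto1+x^2$, $\pi_1=\frac12$ and the noise-free sources $f_1\equiv1$, $f_2\equiv-1$. Given clean data, a model learns either source exactly as soon as every cell has been visited. Nevertheless specialization can fail. So learnability from clean samples, the usual meaning of PAC learnability, does not imply the hypothesis of [1], which concerns learning from a model's own pool.

There is a simple remedy. If $\rho$ is positive and $C^2$ on $\Omega$, take $w(x)=e^{-C|x|^2}$, with $2C$ larger than all eigenvalues of the Hessian of $\log\rho$. Condition C then holds, and Theorems 1 and 2 apply.

The same argument gives a result on self-training. Linear self-training can improve a classifier when the data form a mixture of two clusters [14]. In contrast, kernel self-training cannot maintain a split of one strongly log-concave cluster.

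**Theorem 4** *Let the $x(t)$ be i.i.d., with a strongly log-concave density whose support is $\Omega$. Start from any finite set of points $x_i$ with labels $l_i=\pm1$. Classify $x$ as $+1$ if $\sum_i l_ie^{-|x-x_i|^2/2h^2}>0$, and as $-1$ otherwise. Add each $x(t)$ to the set, with its predicted label, independently with probability $\frac12$. Then for every $h>0$ the classifier almost surely becomes constant on $\Omega$ in finite time.*

## 5 Proofs

We use the notation
$$\mu(dx)=w(x)\rho(x)\,dx,\qquad m(x)=\int\kappa(x,x')\,\mu(dx'),\qquad P_x(dx')=\frac{\kappa(x,x')\,\mu(dx')}{m(x)}.$$
We also write $Pf(x)=\int f\,dP_x$ and $A^\delta=\{x\in\Omega:\operatorname{dist}(x,A)<\delta\}$. The function $m$ is $C^1$ and positive on $\Omega$. Let $\kappa_0>0$ be the minimum of $\kappa(x,x')$ over $|x-x'|\le r/2$.

In the Hilbert space $H=L^2(\mathbb R^n)$, let $\Gamma(x)$ be the function $v\mapsto C_he^{-|v-x|^2/h^2}\psi(v-x)$. Completing the square gives $\kappa(x,x')=\langle\Gamma(x),\Gamma(x')\rangle$ for a suitable constant $C_h$. The map $\Gamma$ is bounded and Lipschitz. Below, $C$ denotes constants that do not depend on time or on the history.

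**5.1. The Specialization Field.** By B3 and the connectedness of $\Omega$, we may number the sources so that $f_1>\dots>f_K$.

**Lemma 1** *If a model is not silent at $x$, there is a source $\sigma(x)$ with $|\hat f(x)-f_{\sigma(x)}(x)|\le\varepsilon/2$. The model accepts a datum at $x$ exactly when it comes from $\sigma(x)$. Moreover, $\sigma(x)\le\ell$ exactly when*
$$X_\ell(x):=\sum_{s}\omega_s\big(1_{z(s)\le\ell}-1_{z(s)>\ell}\big)\,\kappa(x,x(s))>0,$$
*where the sum is over the pool on which the model was last trained.*

*Proof.* Every value $y(s)$ with positive weight at $x$ is within $\varepsilon/2$ of $f_{z(s)}(x)$. These values therefore lie in disjoint ordered bands, one for each source. Let $\sigma(x)$ be the band of the median. A new datum at $x$ is within $3\varepsilon/4$ of the median if it comes from $\sigma(x)$, and at least $9\varepsilon/4$ away otherwise. Finally, the lower median lies in one of the bands $1,\dots,\ell$ exactly when these carry more than half the weight. ∎

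The same estimates have three further consequences.

- The number $n'_s$ counts exactly the observations of source $z(s)$ in the relevant cell and epoch.
- A nowhere silent model is seamless exactly when $\sigma$ is constant. Indeed, predictions at distance at most $r$ differ by at most $5\varepsilon/4$ if $\sigma$ agrees at the two points, and by at least $7\varepsilon/4$ otherwise.
- Once $\sigma$ is constant on $\Omega$ it stays so, since only that band gains weight.

We treat two cases together.

- In the *serial case* we follow model 1 of Theorem 1, and put $X=X_1$, $\theta=\pi_2$.
- In the *balanced case* we follow any model of Theorem 2, fix $\ell$, and put $X=X_\ell/2$, $\theta=\frac12$. The predecessors of this model were seamless when it was opened. So it is offered exactly the data of the sources which they do not follow.

In both cases a datum joins the pool with conditional probability at least $\pi_{\min}=\min_k\pi_k$, given the past and its regressor. By B2 and the conditional Borel–Cantelli lemma, the pool eventually meets every cell. The model is then nowhere silent. It therefore suffices to fix a power of two $t_0$ and to work conditionally on a history up to $t_0$ for which the model is nowhere silent.

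Let $t_0<t_1<\cdots$ be the retraining times. Thus $t_{i+1}=t_i+1$ in the serial case and $t_{i+1}=2t_i$ in the balanced case. Until the end of the proof of Proposition 6, $t$ denotes a retraining time. Write
$$X(t,x)=\langle W(t),\Gamma(x)\rangle,\qquad A_t=\{x\in\Omega:X(t,x)>0\},\qquad D(A)=\int(1_A-\theta)\,\Gamma\,d\mu,$$
where $W(t)\in H$ is the corresponding signed sum of the $\Gamma(x(s))$. Define $\Delta_i$ by
$$W(t_{i+1})=W(t_i)+(t_{i+1}-t_i)\,D(A_{t_i})+\Delta_i.\tag{3}$$
We claim that
$$\mathbb E\big[\|\Delta_i\|^2\mid\mathcal F_{t_i}\big]\le C\,(t_{i+1}-t_i).\tag{4}$$

In the serial case, a datum with regressor $x$ and source $z$ adds
$$w(x)\big(1_{A_{t_i}}(x)-1_{z=2}\big)\Gamma(x)\tag{5}$$
to $W$. So the $\Delta_i$ are bounded martingale differences, and (4) holds.

In the balanced case, $A=A_{t_i}$ and $\sigma$ are fixed during the epoch, and the increment of $W$ is
$$\sum_{t_i<s\le t_{i+1}}\chi(s)\,\frac{n_s}{n'_s}\,1_{z(s)=\sigma(x(s))}\,F(x(s)),\qquad F=w\,(1_A-\tfrac12)\,\Gamma .$$
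We make three replacements, each with conditional mean square error $O(t_i)$.

First, replace $n_s/n'_s$ by $1/\pi_{z(s)}$. Let $n(Q)$ and $n(Q,k)$ count the observations of the epoch in cell $Q$, in total and from source $k$. The error has norm at most $C\sum_{Q,k}|n(Q)-n(Q,k)/\pi_k|$. By B1, each difference is a sum of $t_i$ bounded martingale differences.

Second, replace $\chi(s)1_{z(s)=\sigma(x(s))}/\pi_{z(s)}$ by 1, which is its mean given $\mathcal F_{s-1}$ and $x(s)$. The error is again a sum of bounded martingale differences.

Third, replace $F(x(s))$ by $\int F\,d\nu=D(A)$. By B2, the centered terms at times $s$ and $s+j$ have expected inner product at most $C\varphi_j$. This proves (4).

For $t_i<s\le t_{i+1}$ put $A(s)=A_{t_i}$, and note that $t_i\ge s/2$. For $s\le t_0$ put $A(s)=\emptyset$. Let
$$Z(t)=W(t)-\sum_{s\le t}D(A(s)),\qquad \zeta_t(x)=\langle Z(t),\Gamma(x)\rangle/m(x).$$
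The normalized field is
$$Y_t(x):=\theta+\frac{X(t,x)}{t\,m(x)}=\frac1t\sum_{s\le t}P_x(A(s))+\frac{\zeta_t(x)}t,\tag{6}$$
and $A_t=\{Y_t>\theta\}$.

**5.2. Two Inequalities.** Moving the wall by $\delta$ will change the field by at least $a\delta$. A change of this size will move the wall by at least about $a\delta/b$. Condition C is used only to obtain $a>b$.

**Lemma 2** *If condition C holds and $h$ is small enough, there are $a>b>0$ and $\gamma>0$ such that, for every $x\in\Omega$:*

**G1** *If $A\subset\Omega$ is Borel, $|P_x(A)-\theta|\le\gamma$ and $0<\delta\le\gamma$, then $P_x(A^\delta)\ge P_x(A)+a\delta$.*

**G2** *If $f:\Omega\to[0,1]$ is Borel and $|Pf(x)-\theta|\le\gamma$, then $|\nabla Pf(x)|\le b$.*

*The bound on $h$ depends only on $n$, $r$, $c$, a lower bound for $\min(\theta,1-\theta)$, and an upper bound for the finite ratio*
$$\Xi=\mu(\Omega)\big/\inf_{x\in\Omega}\mu\{x':|x'-x|\le r/8\}.$$

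*Proof.* Let $\Phi$ be the standard normal distribution function and let $I=\Phi'\circ\Phi^{-1}$. We use two known results.

The first is that marginals of log-concave functions are log-concave [15]. Hence $q$ is log-concave.

The second is the following isoperimetric inequality. If a probability measure $P$ has a density equal to $e^{-\alpha|x|^2/2}$ times a log-concave function, then
$$P(A^\delta)\ge\Phi\big(\Phi^{-1}(P(A))+\sqrt\alpha\,\delta\big).\tag{7}$$
See [16]; it also follows from Gaussian isoperimetry and the contraction theorem of [17]. By (2) and condition C, it applies to every $P_x$ with $\alpha=h^{-2}+c$. So G1 holds for any $a<I(\theta)\sqrt\alpha$, once $\gamma$ is small.

For G2, let $x'$ have law $P_x$ and let $p=Pf(x)$. Differentiation gives
$$\nabla Pf(x)=\frac1{m(x)}\int\nabla_x\kappa(x,x')\,(f(x')-p)\,\mu(dx').$$
Hence $|\nabla Pf(x)|\le h^{-2}|\operatorname{Cov}(x',f(x'))|+R_h$, where
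$$R_h=\sup_{x\in\Omega}\frac1{m(x)}\int e^{-|x-x'|^2/2h^2}\,|\nabla q(x-x')|\,\mu(dx').$$

For a unit vector $v$, represent $\langle v,x'\rangle$ in law as $\Theta(N)$, with $N$ standard normal and $\Theta$ nondecreasing. By (7) for half-spaces, $\Theta$ is $\alpha^{-1/2}$-Lipschitz. Among functions with values in $[0,1]$ and mean $p$, the covariance with $\langle v,x'\rangle$ is largest for the indicator of its upper tail. Thus, with $s=\Phi^{-1}(1-p)$,
$$\operatorname{Cov}(\langle v,x'\rangle,f(x'))\le\operatorname{Cov}(\Theta(N),1_{N>s})\le\alpha^{-1/2}\operatorname{Cov}(N,1_{N>s})=I(p)/\sqrt\alpha .$$
The second inequality holds because $\alpha^{-1/2}N-\Theta(N)$ and $1_{N>s}$ are both nondecreasing in $N$. So G2 holds for any $b>I(\theta)/(h^2\sqrt\alpha)+R_h$, once $\gamma$ is small.

It remains to compare the two constants. Let $p_h=\Pr(|G|>r/8)\le16nh^2/r^2$ and $L_\psi=\max|\nabla\psi|$. We have $|\nabla q|\le L_\psi$ everywhere. For $|v|\le r/4$ we have $q(v)\ge1-p_h$ and $|\nabla q(v)|\le L_\psi p_h$. Split the integral defining $R_h$ at $|x-x'|=r/4$. For the outer part, bound $m(x)$ from below using the ball of radius $r/8$. This gives
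$$R_h\le\frac{L_\psi}{1-p_h}\Big(p_h+\Xi\,e^{-3r^2/(128h^2)}\Big)=O(h^2).$$
On the other hand,
$$I(\theta)\sqrt\alpha-\frac{I(\theta)}{h^2\sqrt\alpha}=\frac{c\,I(\theta)}{\sqrt\alpha}\sim c\,I(\theta)\,h\qquad(h\to0).$$
Hence we can choose $a>b$ when $h$ is small. ∎

**5.3. The Field Slows Down.** From now on $h$ is fixed so that G1 and G2 hold.

**Lemma 3** *(i) There is $C_0>0$ such that, for every power of two $T\ge t_0$,*
$$\Pr\big(\|\zeta_t-\zeta_T\|_\infty\le C_0\,t/\sqrt T\ \text{ for all }t\ge T\ \big|\ \mathcal F_T\big)\ge\tfrac12 .$$

*(ii) Almost surely, $(\|\zeta_t\|_\infty+\operatorname{Lip}\zeta_t)/t\to0$.*

*(iii) Almost surely, $\frac1t\sum_{s\le t}\|P1_{A(s)}-Y_t\|_\infty\to0$.*

*Proof.* For $v\in H$, both the supremum norm and the Lipschitz constant of $\langle v,\Gamma\rangle/m$ on $\Omega$ are at most $C\|v\|$. So we may work in $H$.

Let $S_j$ be the maximum of $\|Z(t)-Z(2^jT)\|$ over $2^jT\le t\le2^{j+1}T$. By (4), together with Doob's inequality in the serial case, $\mathbb E[S_j^2\mid\mathcal F_T]\le C2^jT$. Also,
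$$\sup_{t\ge T}\frac{\|Z(t)-Z(T)\|}t\le\sum_{j\ge0}\frac{S_j}{2^jT}.$$
The right side has conditional mean at most $C/\sqrt T$, so Markov's inequality gives (i). The series converges almost surely, so Kronecker's lemma gives $Z(t)/t\to0$. This proves (ii).

For (iii), define
$$\Psi(v)=\max_A\langle D(A),v\rangle-\tfrac12\|v\|^2 .$$
This function is bounded above, and the maximum is attained at $A=\{\langle v,\Gamma\rangle>0\}$. Put
$$v_i=W(t_i)/t_i,\qquad D_i=D(A_{t_i}),\qquad d_i=D_i-v_i,\qquad \lambda_i=1-t_i/t_{i+1}.$$
Then $2\Psi(v_i)=\|D_i\|^2-\|d_i\|^2$ and $2\Psi(v_{i+1})\ge\|D_i\|^2-\|D_i-v_{i+1}\|^2$. By (3),
$$2\Psi(v_{i+1})-2\Psi(v_i)\ge\|d_i\|^2-\big\|(1-\lambda_i)d_i-\Delta_i/t_{i+1}\big\|^2 .$$
In the serial case the cross term has mean zero. In the balanced case $\lambda_i=\frac12$, and we use $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$. In both cases the right side has mean at least
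$$\lambda_i\,\mathbb E\|d_i\|^2-2\,\mathbb E\|\Delta_i\|^2/t_{i+1}^2.$$
The subtracted terms are summable by (4). Since $\Psi$ is bounded above,
$$\sum_i\lambda_i\|d_i\|^2<\infty\quad\text{almost surely.}\tag{8}$$

Fix $\Lambda>1$ and consider the indices $i$ with $t/(2\Lambda)\le t_i<t$. Over these indices $\sum\lambda_i\le\log(2\Lambda)$. By (8) and the Cauchy–Schwarz inequality, $\sum\lambda_i\|d_i\|\to0$ as $t\to\infty$.

The vectors $\bar v_i=v_i-Z(t_i)/t_i$ satisfy $\bar v_i-v_i\to0$ and $\bar v_{i+1}-\bar v_i=\lambda_i(d_i+o(1))$. Hence $\|v_i-W(t)/t\|\to0$ uniformly over the same indices. Since $(t_{i+1}-t_i)/t\le\lambda_i$, we obtain
$$\frac1t\sum_{t/\Lambda<s\le t}\|D(A(s))-W(t)/t\|\to0 .$$
The terms with $s\le t/\Lambda$ contribute at most $C/\Lambda+o(1)$. Letting $\Lambda\to\infty$ proves (iii). ∎

**5.4. Ordered Trajectories Separate.** Fix $b'\in(b,a)$. Choose $\Lambda>1$ large, and $\eta\in(0,\gamma/2)$ and $\beta>0$ small, so that
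$$b+\eta\le b',\qquad a':=a\Big(1-\frac1\Lambda-\frac{2\eta}\gamma\Big)>b',\qquad g:=a'(2\Lambda)^{-\beta}-b'>0 .$$
Put
$$\delta_*=\min\{\gamma,\gamma/(2b')\},\qquad M=2C_0\Lambda\,(1+b'\Lambda^\beta/g),\qquad c_0=a'\delta_*\min_\Omega m .$$

We call a trajectory

- *undecided* if $A_t\notin\{\emptyset,\Omega\}$ for all $t$;
- *$T$-quiet* if it lies in the event of Lemma 3(i);
- *$T$-regular* if the quantities in Lemma 3(ii) and (iii) are at most $\eta$ for all $t\ge T$.

The next lemma is deterministic. Its two trajectories may be driven by different data.

**Lemma 4** *Let $T$ be a sufficiently large power of two. Suppose that one trajectory is undecided, $T$-quiet and $T$-regular, and that a second trajectory, marked by primes, is $T$-quiet. If $Y'_T\ge Y_T+M/\sqrt T$ on $\Omega$, then*
$$\liminf_{t\to\infty}\frac1t\sum_{s\le t}\big[\mu(A'(s))-\mu(A(s))\big]\ge c_0 .$$

*Proof.* Let $\xi=2C_0/\sqrt T$, and take $T$ so large that $\xi\le\min\{\gamma/2,\,g\delta_*\}$. For real $s>0$ put
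$$\delta(s)=\min\{\delta_*,\ (\xi/g)(s/T)^\beta\}.$$
We show by induction over the retraining times $t\ge T$ that
$$A'_t\supset A_t^{\delta(t)}.\tag{9}$$

Suppose that (9) holds at all retraining times in $[T,t)$. Then $A'(s)\supset A(s)^{\delta(s/2)}$ for $T<s\le t$. By (6) and quietness, for every $x\in\Omega$,
$$Y'_t(x)-Y_t(x)\ge\frac{M\sqrt T}t+\frac1t\sum_{T<s\le t}P_x\big(A'(s)\setminus A(s)\big)-\xi .\tag{10}$$
We first deduce that
$$Y'_t(x)-Y_t(x)\ge b'\delta(t)\quad\text{whenever }|Y_t(x)-\theta|\le\gamma/2 .\tag{11}$$

If $t<\Lambda T$, the right side of (10) is at least
$$M/(\Lambda\sqrt T)-\xi=b'(\xi/g)\Lambda^\beta\ge b'\delta(t).$$

Let $t\ge\Lambda T$. By regularity, at most $2\eta t/\gamma$ indices $s\le t$ have $|P_x(A(s))-\theta|>\gamma$. Applying G1 to the other indices in $(t/\Lambda,t]$ gives
$$\frac1t\sum_{T<s\le t}P_x\big(A'(s)\setminus A(s)\big)\ge a'\,\delta\Big(\frac t{2\Lambda}\Big)\ge(b'+g)\,\delta(t).\tag{12}$$
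Since $g\delta(t)\ge\xi$, this proves (11).

Now let $x\in\Omega$ and $x_0\in A_t$ satisfy $|x-x_0|<\delta(t)$. If $Y_t(x)>\theta+\gamma/2$, then (10) gives $Y'_t(x)>\theta$.

Suppose instead that $Y_t(x)\le\theta+\gamma/2$. By (6), $Y_t=Pf+\zeta_t/t$ with $0\le f\le1$. By regularity and G2, the slope of $Y_t$ is at most $b+\eta\le b'$ wherever $|Y_t-\theta|\le\gamma/2$. The segment from $x_0$ to $x$ lies in $\Omega$, and $Y_t(x_0)>\theta$. Since $b'\delta(t)\le\gamma/2$, a descent from $\theta$ to $\theta-b'\delta(t)$ along this segment would require length at least $\delta(t)$. Hence $Y_t(x)>\theta-b'\delta(t)$. So (11) applies at $x$ and gives $Y'_t(x)>\theta$. This proves (9).

Finally, for large $t$ we have $\delta(t/(2\Lambda))=\delta_*$. The first trajectory is undecided and $\Omega$ is connected, so $Y_t(x)=\theta$ at some point $x$. Apply the first inequality of (12) at this point and use $P_x\le\mu/\min_\Omega m$. ∎

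**5.5. Walls Disappear.** We next construct many ordered histories, each with a law comparable to the true one.

**Lemma 5** *For every integer $L\ge1$ there is $C_1$ with the following property. For every sufficiently large power of two $T$, and almost every history up to $T$, there are coupled continuations up to $2T$, with laws $\Pr_0,\dots,\Pr_L$, such that:*

*(i) $\Pr_i(\mathcal B)^2\le C_1\Pr(\mathcal B\mid\mathcal F_T)$ for all $\mathcal B\in\mathcal F_{2T}$;*

*(ii) with probability at least $\frac12$, $Y^{(i+1)}_{2T}\ge Y^{(i)}_{2T}+M/\sqrt{2T}$ on $\Omega$ for all $i<L$.*

*Proof.* We single out one bit $J(s)$ at each time $T<s\le2T$.

- In the serial case let $J(s)=1_{z(s)=1}$ and $p=\pi_1$. The remaining randomness consists of the regressors.
- In the balanced case let $J(s)=1$ if $\chi(s)=\frac32$ and $z(s)\le\ell$, or if $\chi(s)=\frac12$ and $z(s)>\ell$. Let $J(s)=0$ otherwise, and let $p=\frac12$. The remaining randomness consists of the regressors and the switching variables.

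In both cases the bits are i.i.d. Bernoulli$(p)$ and independent of $\mathcal F_T$ and the remaining randomness.

Let all continuations share the remaining randomness. Take independent uniform variables $U(s)$ on $[0,1]$ and a constant $R$, to be chosen below. In continuation $i$, set $J(s)=1$ exactly when $U(s)\le p+iR/\sqrt T$. The likelihood ratio with respect to the true law has second moment
$$\Big(1+\frac{i^2R^2}{Tp(1-p)}\Big)^T\le\exp\frac{L^2R^2}{p(1-p)}=:C_1 .$$
The Cauchy–Schwarz inequality gives (i).

In the serial case call every time *active*. The coefficient in (5) equals $w(x)(1_A(x)-1+J)$, which is nondecreasing in both $A$ and $J$. As $\kappa\ge0$, the fields stay ordered, by induction on time.

In the balanced case call a time active if its datum joins the pool. The active times and the ratios $n_s/n'_s\ge1$ are the same in all continuations, since the models are fixed during the epoch.

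In both cases, therefore,
$$X^{(i+1)}(2T,x)-X^{(i)}(2T,x)\ge\tfrac12\min_\Omega w\sum_s\kappa(x,x(s)),$$
where the sum is over the active times at which the two bits differ.

By B1, B2 and Chebyshev's inequality, every cell $Q$ is visited at $T\pi_{\min}\nu(Q)/2$ or more active times, with probability $1-O(1/T)$. The active times do not depend on the $U(s)$, and at each of them the bits differ with probability $R/\sqrt T$. So, with probability tending to one uniformly in the history, each cell $Q$ contributes at least $R\sqrt T\,\pi_{\min}\nu(Q)/4$ terms, for every $i<L$.

The terms from the cell of $x$ are at least $\kappa_0$. Thus $Y^{(i+1)}_{2T}-Y^{(i)}_{2T}\ge c_1R/\sqrt T$, where $c_1>0$ does not depend on $R$ or $T$. Take $R=M/c_1$. ∎

**Proposition 6** *If G1 and G2 hold with $a>b$, then almost surely $A_t\in\{\emptyset,\Omega\}$ for some $t$, and $A_t$ is constant from then on.*

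*Proof.* If $A_t=\Omega$, only nonnegative terms are added to $X$. If $A_t=\emptyset$, only nonpositive terms are added. So both states are absorbing.

Suppose that undecided trajectories have positive probability. By Lemma 3, for some $T_1$ the event
$$\mathcal V=\{\text{undecided and }T_1\text{-regular}\}$$
has positive probability. Fix an integer $L>\mu(\Omega)/c_0$ and take $C_1$ from Lemma 5. Choose $\tau>0$ with $(L+1)\sqrt{2C_1\tau}<\frac12$.

By Lévy's zero-one law, $\Pr(\mathcal V\mid\mathcal F_T)\to1$ almost surely on $\mathcal V$. So we can take a large power of two $T\ge T_1$ and a history up to $T$ for which Lemma 5 applies and $\Pr(\mathcal V\mid\mathcal F_T)>1-\tau$.

Let $\mathcal B=\{\Pr(\mathcal V\mid\mathcal F_{2T})\le\frac12\}$. Markov's inequality gives $\Pr(\mathcal B\mid\mathcal F_T)\le2\tau$, so $\Pr_i(\mathcal B)\le\sqrt{2C_1\tau}$ for each $i$. With positive probability, then, the $L+1$ histories are ordered as in Lemma 5(ii) and all lie outside $\mathcal B$. By Lemma 5(i), they also avoid any prescribed null set. Fix such histories.

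Given any one of them, $\mathcal V$ has probability greater than $\frac12$. By Lemma 3(i), $2T$-quietness has probability at least $\frac12$. Each history therefore extends to a trajectory that is undecided, $2T$-regular and $2T$-quiet.

Apply Lemma 4, at time $2T$, to the $L$ consecutive pairs of these trajectories and add the results. The sum telescopes and gives $\mu(\Omega)\ge Lc_0$. This contradicts the choice of $L$. ∎

*Proof of Theorem 1.* By Lemma 2 and Proposition 6, after a finite time $T$ model 1 follows one source on all of $\Omega$. It then accepts exactly the data of that source. Call the other source *free*.

Suppose that a later model is eventually offered all free data and accepts infinitely many of them. Then it accepts infinitely many in some cell $Q$. Its pool contains only finitely many data from the other source. Since $\kappa\ge\kappa_0$ up to distance $r/2$, it eventually follows the free source on every cell whose closure meets that of $Q$. These cells then supply infinitely many accepted data as well. By connectedness, the model eventually follows the free source on all of $\Omega$.

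If instead the model accepts only finitely many free data, all later free data pass on to the next model. Only finitely many models exist at time $T$. A model opened after $T$ holds only free data, so it accepts everything offered to it, and no further model is opened. Hence exactly one model eventually takes all the free data. The accuracy bound follows from Lemma 1. ∎

*Proof of Theorem 2.* Let $j\le K$, and suppose that models $1,\dots,j-1$ are seamless and follow distinct sources. Model $j$ is present from the start if $j=1$. Otherwise it is opened by the next datum from another source, which arrives almost surely.

Apply Lemma 2 and Proposition 6 to model $j$ for each $\ell=1,\dots,K-1$. After a finite time, each set $\{\sigma\le\ell\}$ is $\emptyset$ or $\Omega$. So $\sigma$ is constant and the model is seamless. Its source is new, because it has never received data from the sources of its predecessors.

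By induction, $K$ models become seamless and follow $K$ distinct sources. After that every datum is accepted by the model of its source, and no further model is opened. ∎

*Proof of Theorem 4.* Take $\psi\equiv1$, so that $\kappa$ is the Gaussian kernel. Then $R_h=0$ in Lemma 2, and $a>b$ is available for every $h$. The score of the classifier has the law of the recursion (5), with $w\equiv1$ and $\theta=\frac12$. The proof of Proposition 6 for this recursion allows any initial vector $W(t_0)$ and does not use the compact support of $\kappa$. ∎

**5.6. Proof of Theorem 3.** (i) By compactness, condition C holds with a single constant $c$ for all $\Omega'$. Put $\lambda=\min\{1,r/(8\operatorname{diam}\Omega)\}$. The homothety with center $x\in\Omega'$ and ratio $\lambda$ maps $\Omega'$ into its intersection with the ball of radius $r/8$ about $x$. Hence $\Xi\le\lambda^{-n}\max\rho/\min\rho$ for all $\Omega'$. The bound on $h$ in Lemma 2 is therefore uniform, and the proof of Theorem 1 applies.

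(ii) We construct two regions, each of which reinforces its own source. They play the role of the cohesive sets in [13].

Since $\log\rho$ is not concave, there is a closed segment $\Sigma$ in the interior of $\Omega$, parametrized by arc length, with interior points $s_-<s_+$ such that
$$(\log\rho)'(s_-)<(\log\rho)'(s_+).$$
If $n=1$ we may take $\Sigma=\Omega$ instead. Let $r<s_+-s_-$.

Let $P^\Sigma_s$ be the probability law on $\Sigma$ with density proportional to $\kappa(s,\cdot)\rho(\cdot)$. We have $q=1+O(h^2)$ on $\{|v|\le r/4\}$, so a Taylor expansion of $\rho$ gives, at $s=s_\pm$,
$$P^\Sigma_s\{s'\ge s\}=\frac12+\frac{h}{\sqrt{2\pi}}\,(\log\rho)'(s)+O(h^2).$$
For small $h$ we can choose $\theta=\pi_2\in[\frac14,\frac34]$ strictly between these two values. If the two derivatives have opposite signs, $\theta=\frac12$ will do.

The kernel is a log-concave function of $s-s'$, so the family $P_s^\Sigma$ has monotone likelihood ratios. Hence $P^\Sigma_s\{s'\ge s_0\}$ is nondecreasing in $s$ for each fixed $s_0$.

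Let $\Omega'$ be a thin cylinder with axis $\Sigma$, or $\Sigma$ itself if $n=1$. Let $\Omega_+$ and $\Omega_-$ be its parts with $s\ge s_+$ and $s\le s_-$. Define $P_x$ using the inputs conditioned on $\Omega'$. For a thin enough cylinder, the monotonicity above and uniform continuity give
$$\inf_{x\in\Omega_+}P_x(\Omega_+)>\theta>\sup_{x\in\Omega_-}P_x(\Omega'\setminus\Omega_-).\tag{13}$$

Suppose that $X>0$ on $\Omega_+$ and $X<0$ on $\Omega_-$ before time $t$. Then the coefficient of $\kappa(\cdot,x(t))$ added to $X$ lies between
$$l^-(t)=1_{\Omega_+}(x(t))-1_{z(t)=2}\qquad\text{and}\qquad l^+(t)=1_{\Omega'\setminus\Omega_-}(x(t))-1_{z(t)=2}.$$
This is also true if the model is silent at $x(t)$.

By (13) and the strong law of large numbers in $H$, the partial sums of $l^-(t)\kappa(x,x(t))$ tend to $+\infty$ uniformly on $\Omega_+$. Likewise, the partial sums of $l^+(t)\kappa(x,x(t))$ tend to $-\infty$ uniformly on $\Omega_-$. So there is a constant $B$ such that, with positive probability, the former never fall below $-B$ on $\Omega_+$ and the latter never exceed $B$ on $\Omega_-$.

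Cover each of $\Omega_\pm$ by finitely many nonempty relatively open sets of diameter at most $r/4$. For some $T$, the following has positive probability: each of the first $T$ data comes either from source 1 in $\Omega_+$ or from source 2 in $\Omega_-$, and each covering set receives more than $B/\kappa_0$ of them. Model 1 accepts all these data, because the two regions are more than $r$ apart. At time $T$ we then have $X>B$ on $\Omega_+$ and $X<-B$ on $\Omega_-$.

The later data are independent of the first $T$. By the previous bounds and induction on time, both signs persist forever with positive probability. Model 1 then accepts every datum of source 1 in $\Omega_+$ and every datum of source 2 in $\Omega_-$. Each of these has positive asymptotic frequency. ∎

## 6 Conclusions and Future Research

For local median models, the specialization variable of [1] becomes a field, and specialization means that this field loses its zero set. With separated sources and a small bandwidth, strong log-concavity of the weighted input density forces this to happen almost surely. We proved it for the serial scheme with two sources and i.i.d. inputs, and for the balanced scheme with any number of sources and mixing inputs. Without log-concavity the serial scheme can fail even for two constant sources. Hence the learnability of the sources alone does not decide the question.

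The results have several limits. They give no bound on the healing time. They do not cover unbounded noise or sources whose graphs meet, such as the logistic and tent maps used in the experiments of [1]. Under B3 the labels could also be recovered by other means, for example by linking nearby observations; our theorems concern what self-reinforcing allocation achieves.

It remains open whether the three modifications of Section 3.2 are needed, and what happens for densities that are log-concave but not strongly so. Parallel allocation and least squares models are also open, since the monotonicity used in Lemma 4 is not available for them.
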